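# HOW MANY SHARED ENTITIES REPLACE THE PRIVATE READERS OF A FEDERATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated client with a private taxonomy can predict its labels with its own softmax reader, or by passing a shared latent entity through a private channel. We determine how many entities the second route needs in order to reproduce the first. Suppose that the clients have $N$ labels in total, features lie on a unit sphere of any dimension, and the weight vectors within each reader are at most $D\ge16$ apart. At total-variation error $0\le\varepsilon\le1/4$, the worst-case number of entities satisfies

$$\log K=\Theta\Big(D^2\log\big(1+\min\{N/D^2,\,1/\varepsilon\}\big)\Big),$$

with absolute constants. Exact reproduction therefore takes polynomially many entities, and the degree of the polynomial is quadratic in the logit scale. For bounded vocabularies and arbitrarily many clients we also find the leading constant: as $\varepsilon\to0$, the budget is $(1/\varepsilon)^{D^2/4\pi^2+O(D)}$. A random softmax bank attains this rate. The upper bounds deconvolve each reader into a valid channel, and the lower bounds combine complex hypercontractivity with the pole of the logistic function.

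## 1 INTRODUCTION

Clients in a federation need not agree on what their labels mean. FedLENS (Anonymous, 2026) addresses this by giving each client two predictors over a common encoder. The *entity path* computes a posterior over a shared bank and maps entities to private words through a fixed channel. The *residual reader* is a private linear softmax head. The default bank has $\max(8,2M)$ entities for $M$ clients. The authors report that the entity path alone fails on feature-dependent splits, and they regard the reader as a source of expressivity.

Whether a label splits an entity, however, depends on how fine the entities are. With one entity for every tuple of private words, every label is a merge of entities and no reader is needed. That model has $2^M$ entities even when all clients are binary. This leaves a wide gap and a natural question: *how many shared entities make the private readers redundant?*

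The answer is governed by the logit scale $D$, and it has three consequences. First, for large $M$, reproducing $M$ binary readers exactly takes $M^{\Theta(D^2)}$ entities in the worst case. Second, at error $\varepsilon$ the budget saturates at $(1/\varepsilon)^{\Theta(D^2)}$, however many clients, words, or feature dimensions are added. Third, at a large fixed scale, a bank of $2M$ entities has worst-case error $M^{-\Theta(1/D^2)}$.

We contribute: (1) a deconvolution of softmax into a stochastic channel, with exponentially small relative error for every vocabulary and dimension; (2) a repair step that makes the resulting model exact; (3) a matching lower bound, jointly in $N$, $D$, and $\varepsilon$, for binary clients with identically distributed features; and (4) the leading constant $1/4\pi^2$ in the error exponent.

## 2 RELATED WORK

**Shared latent alphabets.** The capacity analysis of FedLENS compares the bank size with a given number of separated entities. It does not bound the number needed to express the readers. Hirche & Winter (2026) bound the alphabet of an approximate information bottleneck by covering the label simplex, at cost $(3/\varepsilon)^{|\mathcal Y|}$. The closest question we know is that of Skrzypczyk et al. (2020), who ask how many outcomes a parent of compatible quantum measurements needs. Their bound is linear in the number of measurements in fixed dimension. It relies on probabilities being linear in the state, which fails for softmax. Usami et al. (2026) show that exactly fusing attention heads into one softmax can require exponentially many atoms. Our exact model avoids a single softmax denominator.

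**Communication of inner products.** An entity is a one-way message from the feature to the channel. Estimating a Euclidean inner product within $\delta$ costs $\Theta(\delta^{-2})$ public-coin bits in high dimension (Chakrabarti & Regev, 2012; see Andoni et al., 2022). Estimating the logit thus leads to $\exp(O(D^2/\varepsilon^2))$ messages for binary readers. Sampling a label is cheaper than estimating its probability. Hyperplane rounding followed by the Bernoulli factory of Nacu & Peres (2005) offers a route to polynomial dependence on $1/\varepsilon$ for binary readers of fixed scale, with an unspecified exponent. We know of no earlier determination of that exponent, or of the exact budget as a function of the number of clients.

**Deconvolution and hypercontractivity.** Inverting Gaussian smoothing is classical in measurement-error models (Stefanski, 1989). Lou et al. (2024) turn signed inverse kernels into approximate Markov kernels. Our random bank is the importance-sampling code of Havasi et al. (2019), and our union of banks follows Newman (1991). Hypercontractivity is an established tool for communication lower bounds (Klartag & Regev, 2011). We use its complex form (Weissler, 1979; Ivanisvili & Nazarov, 2019). Combining that form with function theory on a lens-shaped domain follows Eskenazis & Ivanisvili (2020).

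## 3 PROBLEM FORMULATION

A *reader* with vocabulary $\mathcal Y$, $|\mathcal Y|\ge2$, is a map

$$q(y\mid h)=\frac{e^{b_y\cdot h}}{\sum_{y'}e^{b_{y'}\cdot h}},\qquad h\in\mathbb R^d .$$

Its *scale* is $\max_{y,y'}|b_y-b_{y'}|$. A *federation* has finitely many clients in a common, unrestricted dimension $d$. Client $m$ has a reader $q_m$, a feature distribution $\mu_m$ on $\mathbb S^{d-1}$, and a weight $\omega_m>0$, with $\sum_m\omega_m=1$.

An *entity model* of size $K$ consists of a shared measurable posterior $p(k\mid h)$ on $[K]$ and private channels $S_m(y\mid k)$ that do not see $h$. Its predictions and error are

$$\widehat q_m(y\mid h)=\sum_kS_m(y\mid k)\,p(k\mid h),\qquad 
\mathrm{err}=\sum_m\omega_m\,\mathbb E_{h\sim\mu_m}\mathrm{TV}\big(\widehat q_m(\cdot\mid h),q_m(\cdot\mid h)\big).$$

The model is a *softmax bank* if $p(k\mid h)\propto e^{c_k\cdot h}$. Up to one extra coordinate, this is the FedLENS entity path with unit-norm entities and a small enough temperature $\tau$: replace $h$ by $(h,0)$ and $c_k$ by $(\tau c_k,\sqrt{1-\tau^2|c_k|^2})$.

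We study three budgets. Each is the least size that achieves $\mathrm{err}\le\varepsilon$ for every federation in a class whose readers have scale at most $D$.

- $K(N,D,\varepsilon)$ covers federations with $\sum_m|\mathcal Y_m|\le N$.
- $K_L(D,\varepsilon)$ covers federations with any number of clients and every $|\mathcal Y_m|\le L$.
- $K_L^{\mathrm{soft}}(D,\varepsilon)$ covers the same class as $K_L$, using only softmax banks.

## 4 CONSTRUCTION

### 4.1 OVERVIEW: AN ENTITY AS A NOISY FEATURE

Draw $c_1,\dots,c_K$ independently from $\mathcal N(0,\kappa I)$ and sample $k$ from the softmax posterior. For large $K$, the vector $c_k/\kappa$ behaves like $h$ plus Gaussian noise of variance $1/\kappa$. The required bank size is exponential in $\kappa$ and independent of $d$. Applying the reader directly to $c_k/\kappa$ would leave a smoothing bias of order $D^2/\kappa$. The client can instead cancel this bias inside its channel.

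### 4.2 PRIVATE DECONVOLUTION

For an integer $J\ge1$, set $\kappa=4D^2J$ and define

$$f_m=\sum_{j=0}^{J-1}\frac1{j!}\Big(-\frac{\Delta}{2\kappa}\Big)^jq_m,\qquad S_m(y\mid k)=f_{m,y}(c_k/\kappa), \tag{1}$$

where $\Delta$ is the Laplacian in the feature variable. Despite its alternating signs, $f_m$ takes values in the probability simplex. The remaining relative bias is at most $2\cdot4^{-J}$ (Lemma 1). The bank is drawn without seeing any reader, and each client computes its channel locally.

### 4.3 EXACT REPAIR

Suppose that a model overestimates no word probability by more than a factor $1+1/g$. Divide the clients into groups of at most $g$, and attach one *tag* per group to the entity. A tag names a random member of the group and dictates that member's word. The dictated word can be distributed so as to cancel the member's error exactly. Taking $g\approx N/D^2$ balances the cost of the tags against the cost of the bank.

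## 5 RESULTS

### 5.1 MAIN RESULTS

**Theorem 1 (Entity budget).** *There are absolute constants $c,C>0$ such that, for all $D\ge16$, $N\ge2$, and $0\le\varepsilon\le1/4$,*

$$c\,\Phi\le\log K(N,D,\varepsilon)\le C\,\Phi,\qquad \Phi=D^2\log\big(1+\min\{N/D^2,1/\varepsilon\}\big),$$

*where $1/0=\infty$. The lower bound holds for binary clients that share one feature distribution in dimension $O(\Phi)$.*

Thus the product model is optimal, up to a constant in the exponent, while $N\le D^2$. Growth is polynomial in $N$ from there until $N\approx D^2/\varepsilon$. Further clients change $\log K$ by at most a constant factor.

**Corollary 1 (Linear budgets).** *Fix $D$ above an absolute constant. Over federations of $M$ binary clients, the worst-case error of the best model of size $2M$ is $M^{-\Theta(1/D^2)}$ as $M\to\infty$. This holds for general models and for softmax banks.*

**Theorem 2 (Leading constant).** *For all fixed $D\ge8$ and $L\ge2$,*

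$$\Big(\frac D{2\pi}+\frac{\pi}{2D}\Big)^2\le\liminf_{\varepsilon\to0}\frac{\log K_L(D,\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log K^{\mathrm{soft}}_L(D,\varepsilon)}{\log(1/\varepsilon)}\le\Big(\frac D{2\pi}+1\Big)^2 .$$

To leading order in $D$, a random softmax bank therefore has the same worst-case exponent as an arbitrary posterior designed with full knowledge of all clients.

### 5.2 SCOPE AND VALIDITY

The theorems concern the representation of predictive probabilities. They make no claim about training or top-label accuracy, and we report no experiments. Readers with common structure can need far fewer entities than the worst case. The hard instances have growing dimension and our constants are not optimized, so the lower bounds do not by themselves explain the 64-dimensional FedLENS ablations.

The exact model uses a general posterior that depends on all readers. The random bank is independent of them, and its guarantee holds in expectation over the draw. We leave open the $O(D)$ term in the exponent, the leading constant for unbounded vocabularies, and the joint dependence on $N$ and $\varepsilon$ for softmax banks.

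### 5.3 MECHANISTIC INTERPRETATION

The following account of the constant is informal. The logistic function $\sigma(Dz)$ has a pole at $z=i\pi/D$, so its spectrum decays like $e^{-\pi|\xi|/D}$. Deconvolution amplifies frequency $\xi$ by $e^{\xi^2/2\kappa}$. A bounded channel can therefore correct frequencies up to $2\pi\kappa/D$, which leaves error $e^{-2\pi^2\kappa/D^2}$. To leading order the bank costs $e^{\kappa/2}$ entities, and eliminating $\kappa$ gives the exponent $D^2/4\pi^2$.

Conversely, the averaged response of any $K$-entity model extends to complex correlations $z$, where it grows at most like $K^{(\mathrm{Im}\,z)^2}$ near the origin. Such a function can imitate the pole only if $K$ is large.

## 6 CONCLUSION

Private softmax readers can be replaced by fixed channels on polynomially many shared entities, even with zero error. The degree is quadratic in the logit scale. A capacity rule that depends only linearly on the number of clients cannot give exact reproduction once that scale is large.

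## A DETAILED THEORY AND PROOFS

### A.1 Notation and cited results

Logarithms are natural, $\sigma(t)=1/(1+e^{-t})$, and $q_y(h)=q(y\mid h)$. We assume $D\ge1$ throughout. Write $P_tf(x)=\mathbb Ef(x+\sqrt t\,G)$, where $G$ is a standard Gaussian vector. Norms and expectations on $\{\pm1\}^d$ use the uniform measure unless stated otherwise. For $z\in\mathbb C$, define

$$T_zf(w)=\mathbb E_x\Big[f(x)\prod_{j=1}^d(1+zx_jw_j)\Big].$$

**F1 (complex hypercontractivity; Weissler, 1979; Ivanisvili & Nazarov, 2019).** If $1<r\le2$ and $1-|z|^2\ge\frac{2-r}{r}|1-z^2|$, then $\|T_zf\|_r\le\|f\|_r$ in every dimension.

**F2 (von Bahr & Esseen, 1965).** If $Z_k$ are independent and centered and $1\le r\le2$, then $\mathbb E|\sum_kZ_k|^r\le2\sum_k\mathbb E|Z_k|^r$.

**F3 (symmetrization and contraction; Ledoux & Talagrand, 1991).** Let $\mathcal G$ be a bounded class of real functions on a finite set. For i.i.d. points $w_m$ and independent uniform signs $\xi_m$,

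$$\mathbb E\sup_{g\in\mathcal G}\Big[\frac1M\sum_m|g(w_m)|-\mathbb E|g|\Big]\le2\,\mathbb E\sup_{g\in\mathcal G}\frac1M\sum_m\xi_mg(w_m).$$

### A.2 Deconvolution for every vocabulary

**Lemma 1 (Positive deconvolution).** *Let $q$ have scale at most $D$, let $\kappa=4D^2J$, and define $f$ by Equation 1. Everywhere on $\mathbb R^d$,*

$$\sum_yf_y=1,\qquad \tfrac23q_y\le f_y\le\tfrac43q_y,\qquad |P_{1/\kappa}f_y-q_y|\le2\cdot4^{-J}q_y .$$

*Proof.* Let $Y_1,Y_2,\dots$ be independent with law $q(\cdot\mid x)$. We have $\nabla\log q_y=b_y-\mathbb Eb_{Y_1}$. Hence, for any $\varphi(Y_1,\dots,Y_n)$ with no explicit dependence on $x$,

$$\nabla_x\mathbb E\varphi=\sum_{i=1}^n\mathbb E\big[\varphi\,(b_{Y_i}-b_{Y_{n+1}})\big].$$

Start from $\varphi=\mathbf 1\{Y_1=y\}$ and iterate. Then $\nabla^nq_y$ is a sum of $n!$ tensors of the form $\mathbb E[\mathbf 1\{Y_1=y\}\,v_1\otimes\dots\otimes v_n]$ with all $|v_i|\le D$. Contracting indices in pairs gives $|\Delta^jq_y|\le(2j)!\,D^{2j}q_y$. Since $(2j)!/j!\le(2j)^j$,

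$$\frac{|\Delta^jq_y|}{j!\,(2\kappa)^j}\le\Big(\frac{jD^2}{\kappa}\Big)^jq_y\le4^{-j}q_y\qquad(1\le j\le J). \tag{2}$$

Summing gives $|f_y-q_y|\le q_y/3$. Also $\sum_yf_y=1$, because $\Delta$ annihilates constants.

The function $\log q_y$ is concave, so

$$q_y(x+v)\le q_y(x)\,e^{v\cdot\nabla\log q_y(x)},\qquad|\nabla\log q_y|\le D. \tag{3}$$

Consequently $P_sq_y\le e^{sD^2/2}q_y\le2q_y$ for $s\le1/\kappa$. The heat equation gives the telescoping identity

$$\frac{d}{ds}\,P_s\sum_{j<J}\frac{(-s\Delta/2)^j}{j!}q_y=\frac{(-s)^{J-1}}{(J-1)!}\,P_s(\Delta/2)^Jq_y .$$

Integrate over $[0,1/\kappa]$ and apply Equation 2 with $j=J$. □

### A.3 Random banks

Fix $|h|\le1$, a reader $q$, and a simplex-valued function $f$. For independent $c_k\sim\mathcal N(0,\kappa I)$, put

$$W_k=e^{c_k\cdot h-\kappa|h|^2/2},\qquad X_{k,y}=W_k\,f_y(c_k/\kappa).$$

Let $\overline W$ and $\overline X_y$ be their averages over $k\le K$. The softmax bank with channel $f(c_k/\kappa)$ predicts $\widehat q_y=\overline X_y/\overline W$. A Gaussian change of measure gives $\mathbb EW_k=1$ and $\mathbb EX_{k,y}=P_{1/\kappa}f_y(h)$. Since $\widehat q_y-\overline X_y=\widehat q_y(1-\overline W)$,

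$$\|\widehat q-q(h)\|_1\le|\overline W-1|+\sum_y|\overline X_y-\mathbb E\overline X_y|+\|P_{1/\kappa}f(h)-q(h)\|_1. \tag{4}$$

**Lemma 2 (Relative second moments).** *For the $f$ and $\kappa$ of Lemma 1, $\mathbb EW_k^2\le e^\kappa$ and $\mathbb EX_{k,y}^2\le e^{2\kappa}q_y(h)^2$.*

*Proof.* We have $\mathbb EW_k^2=e^{\kappa|h|^2}$. Under the probability measure tilted by $W_k^2$, the vector $c_k/\kappa-h$ has law $\mathcal N(h,I/\kappa)$. Lemma 1 and Equation 3 give

$$\mathbb EX_{k,y}^2\le\tfrac{16}9\,e^{\kappa+2D+2D^2/\kappa}\,q_y(h)^2 .$$

Finally, $\log\frac{16}9+2D+\frac12\le4D^2\le\kappa$. □

**Proposition 1 (Budget independent of the clients).** *For $0<\varepsilon\le1/4$, every federation of scale at most $D$ has a softmax bank with $\mathrm{err}\le\varepsilon$ and $\log K=O(D^2\log(1/\varepsilon))$.*

*Proof.* Use one random bank for all clients, with the channels of Equation 1. By Equation 4 and Lemmas 1–2, the expected total-variation error at each $(m,h)$ is at most $e^\kappa/\sqrt K+4^{-J}$. Take $J=\lceil\log_4(2/\varepsilon)\rceil$ and $K=\lceil4e^{2\kappa}/\varepsilon^2\rceil$. Averaging over $(m,h)$ gives $\mathbb E\,\mathrm{err}\le\varepsilon$, so some draw has $\mathrm{err}\le\varepsilon$. □

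### A.4 Exact reproduction

**Proposition 2 (Exact model).** *Any readers of scale at most $D$ with $N$ words in total have a model with $\widehat q_m=q_m$ on the whole sphere and $\log K=O(D^2\log(1+N/D^2))$.*

*Proof.* If $N\le D^2$, let the entity be a tuple of independent labels, one from each reader. This model has size $\prod_m|\mathcal Y_m|\le e^N$, as required.

Assume $N>D^2$, and set

$$g=\lceil N/D^2\rceil,\quad\delta=\frac1{8g},\quad J=\lceil\log_4(2/\delta)\rceil,\quad\kappa=4D^2J,\quad K_0=\lceil4Ne^{2\kappa}/\delta^2\rceil .$$

The readers depend only on the projection of $h$ onto the span of their weight differences. We may therefore work in a unit ball of dimension at most $N$.

*Step 1: a one-sided approximation.* Call a random bank of size $K_0$ *good at $h$* if $\overline W\ge1-\delta$ and $\overline X_{m,y}\le(1+2\delta)q_m(y\mid h)$ for all $m,y$. By Lemmas 1–2 and Chebyshev's inequality, each of these $N+1$ conditions fails with probability at most $1/(4N)$. The bank is thus good at $h$ with probability at least $1/2$.

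Take a $(\delta/D)$-net of the ball with at most $(3D/\delta)^N$ points, and draw $T=\lfloor N\log_2(3D/\delta)\rfloor+1$ independent banks. By a union bound, some draw has a good bank at every net point. Fix such a draw.

Given $h$, find the nearest net point $h'$, choose the first bank that is good at $h'$, and use its softmax posterior at $h'$. This defines a model of size $TK_0$. Since $\log q_m(y\mid\cdot)$ is $D$-Lipschitz and $\delta\le1/8$,

$$\widehat q_m(y\mid h)\le e^\delta\,\frac{1+2\delta}{1-\delta}\,q_m(y\mid h)\le(1+1/g)\,q_m(y\mid h). \tag{5}$$

*Step 2: repair.* There are at most $N/2$ clients. Partition them into $n\le D^2$ nonempty groups of size at most $g$. For a client $m$ in a group of size $g'$, define

$$r_m=g'q_m-(g'-1)\widehat q_m .$$

By Equation 5, $r_m(\cdot\mid h)$ is a probability vector.

Conditionally on $h$, draw one tag $(m,y)$ for each group, independently of the old entity. Here $m$ is uniform in the group and $y\sim r_m(\cdot\mid h)$. The new entity is the old entity together with all tags. A client named by a tag outputs the tagged word, and every other client uses its old channel. Client $m$ then has output law

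$$\frac1{g'}r_m+\Big(1-\frac1{g'}\Big)\widehat q_m=q_m .$$

*Step 3: size.* By the AM–GM inequality, the number of tag tuples is at most $(N/n)^n\le(eN/D^2)^{D^2}$. Moreover $J=O(\log(1+N/D^2))$ and $\log N=\log(N/D^2)+2\log D$. Hence $\log(TK_0)=O(D^2\log(1+N/D^2))$. □

### A.5 Lower bound for finitely many clients

**Lemma 3 (Growth at complex correlations).** *Let $p_1,\dots,p_K\ge0$ sum to one on $\{\pm1\}^d$. If $0<\eta\le\pi/4$ and $z=\tanh\zeta$ with $|\mathrm{Im}\,\zeta|\le\eta$, then $|z|\le1$ and*

$$\sum_k\|T_zp_k\|_1\le K^{\sin^2\eta}.$$

*Proof.* Put $r=1/\cos^2\eta\in(1,2]$. Then

$$\frac{1-|z|^2}{|1-z^2|}=|\cosh\zeta|^2-|\sinh\zeta|^2=\cos(2\,\mathrm{Im}\,\zeta)\ge\cos2\eta=\frac{2-r}r .$$

So $|z|\le1$ and F1 applies. Since $0\le p_k\le1$, we obtain $\|T_zp_k\|_1\le\|p_k\|_r\le(\mathbb Ep_k)^{1/r}$. By concavity, the sum over $k$ is at most $K^{1-1/r}$. □

We next exhibit an oscillating test function that correlates with the logistic function more strongly than Lemma 3 permits for a small model.

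**Lemma 4 (Logistic signal).** *Let $D\ge16$, let $\theta=4\pi/D$, and let $d\ge D^2$ be even. If $Z$ is a sum of $d$ independent uniform signs, then*

$$\mathbb E\big[\sigma(DZ/d)\sin(\theta Z)\big]\ge\tfrac18e^{-d\theta^2/4}.$$

*Proof.* Put $b=D/d$. We use the classical identity

$$\sigma(t)-\frac12=\int_0^\infty\frac{\sin(\xi t)}{\sinh(\pi\xi)}\,d\xi .$$

Since $\mathbb E\sin(\theta Z)=0$ and $\mathbb E\cos(uZ)=\cos^du$, the expectation in the lemma equals

$$\frac1{2b}\int_0^\infty H(u)\psi(u)\,du,\qquad H(u)=\cos^d(\theta-u)-\cos^d(\theta+u),\quad\psi(u)=\frac1{\sinh(\pi u/b)} .$$

Because $d$ is even, $H$ is odd, $\pi$-periodic, and nonnegative on $[0,\pi/2]$. The integral is therefore

$$\sum_{j\ge0}\int_0^{\pi/2}H(u)\big[\psi(j\pi+u)-\psi(j\pi+\pi-u)\big]\,du .$$

Every integrand is nonnegative, since $\psi$ is decreasing. Keep only $j=0$ and $u\in[\theta-d^{-1/2},\theta]\subset(0,\pi/4]$. On this interval,

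$$H(u)\ge\Big(1-\frac1{2d}\Big)^d-e^{-d\theta^2/2}\ge\frac14,\qquad \psi(u)-\psi(\pi-u)\ge\frac{\psi(u)}2\ge e^{-\pi\theta/b}=e^{-d\theta^2/4}.$$

The expectation is thus at least $\frac{\sqrt d}{8D}e^{-d\theta^2/4}$, and $\sqrt d\ge D$. □

**Lemma 5 (Sampled clients).** *For a distribution $\nu$ on $\{\pm1\}^d$, let $g_\nu(w)=\mathbb E_{x\sim\nu}\sin(\theta\,x\cdot w)$. For every $M$ there are $w_1,\dots,w_M\in\{\pm1\}^d$ such that, simultaneously for all $\nu$,*

$$\frac1M\sum_m|g_\nu(w_m)|\le\mathbb E_w|g_\nu(w)|+3\sqrt{d/M}.$$

*Proof.* Draw the $w_m$ uniformly and apply F3. The signed sum is linear in $\nu$, so its supremum is attained at one of the $2^d$ point masses. Each of these $2^d$ sums is subgaussian with variance proxy $1/M$. The expected largest excess is therefore at most $2\sqrt{2d\log2/M}\le3\sqrt{d/M}$. □

Uniformity in $\nu$ is what allows the posterior to be chosen after the clients are known.

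**Proposition 3 (Hard federation).** *Let $D\ge16$, let $d\ge D^2$ be even, and suppose that*

$$\varepsilon+3\sqrt{d/M}\le\tfrac1{16}e^{-4\pi^2d/D^2}. \tag{6}$$

*There is a federation of $M$ binary clients of scale $D$, with a common feature distribution in dimension $d$, for which $\mathrm{err}\le\varepsilon$ forces $\log K\ge d/5$.*

*Proof.* Let $\theta=4\pi/D$ and take the $w_m$ of Lemma 5. Use equal client weights, features $h=x/\sqrt d$ with $x$ uniform on the cube, and readers $q_m(1\mid h)=\sigma(D\,w_m\cdot x/d)$.

Given a model, write $p_k(x)=p(k\mid h)$ and $\alpha_k=\mathbb Ep_k$. Discard entities with $\alpha_k=0$, and let $\nu_k$ have density $p_k/\alpha_k$. Since $0\le S_m(1\mid k)\le1$,

$$\frac1M\sum_m\mathbb E_x\big[\widehat q_m(1\mid h)\sin(\theta\,x\cdot w_m)\big]\le\sum_k\frac{\alpha_k}M\sum_m|g_{\nu_k}(w_m)|\le\sum_k\alpha_k\,\mathbb E_w|g_{\nu_k}(w)|+3\sqrt{d/M}.$$

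Expanding $e^{i\theta x\cdot w}$ coordinate by coordinate gives $\alpha_kg_{\nu_k}=\cos^d\theta\;\mathrm{Im}\,T_{i\tan\theta}\,p_k$. Lemma 3 with $\zeta=i\theta$ bounds the last sum by $e^{-d\theta^2/2}K^{\theta^2}$.

Replacing $\widehat q_m$ by $q_m$ changes the left side by at most $\varepsilon$. Lemma 4 then gives

$$\tfrac18e^{-d\theta^2/4}\le\varepsilon+3\sqrt{d/M}+e^{-d\theta^2/2}K^{\theta^2}.$$

By Equation 6, $\theta^2\log K\ge d\theta^2/4-\log16$. This is at least $d\theta^2/5$, because $d\theta^2\ge16\pi^2$. □

*Proof of Theorem 1.* Propositions 1 and 2 give the upper bound. For the lower bound, put $R=\min\{N/D^2,1/\varepsilon\}$ and let $R_0$ be a large absolute constant.

Suppose $R>R_0$. Take $M=\lfloor N/2\rfloor$, and let $d$ be the largest even integer not exceeding $D^2\log R/(16\pi^2)$. The left side of Equation 6 is $O(\sqrt{\log R/R})$, and the right side is at least $R^{-1/4}/16$. For $R_0$ large, Equation 6 holds and $d\ge D^2$. Proposition 3 gives $\log K\ge d/5=\Omega(\Phi)$.

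Suppose $R\le R_0$, so that $\Phi=\Theta(\min\{N,D^2\})$. We use the random-access-code argument (Nayak, 1999). Take $n=\min\{\lfloor N/2\rfloor,\lfloor D^2/16\rfloor\}$ equally weighted clients. Let $h=x/\sqrt n$ with $x$ uniform on $\{\pm1\}^n$, and let $q_m(1\mid h)=\sigma(Dh_m)$.

A model with $\mathrm{err}\le1/4$ recovers the bits $x_m$ from $k$ with average error probability at most $\sigma(-4)+1/4<0.27$. Let $H_2$ denote binary entropy. Independence of the bits, Fano's inequality, and concavity give

$$\log K\ge I(x;k)\ge\sum_mI(x_m;k)\ge n\big(\log2-H_2(0.27)\big)=\Omega(\Phi).\qquad\square$$

*Proof of Corollary 1.* For large $M$, Proposition 1 gives a softmax bank of size at most $2M$ with error $M^{-\Omega(1/D^2)}$. Conversely, take $N=2M$ and $\varepsilon=M^{-2/(cD^2)}$, where $c$ is the constant of Theorem 1 and $cD^2\ge4$. For large $M$ we have $R_0<1/\varepsilon\le N/D^2$. The hard federation in the proof of Theorem 1 then has $M$ binary clients and requires $K\ge M^2>2M$. □

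### A.6 The leading constant

Lemma 1 loses a constant factor in the exponent. For bounded vocabularies, a frequency cutoff recovers it.

**Lemma 6 (Sharp deconvolution).** *Fix $L$, $D$, and $0<a<\pi/D$. There are $C_1,t_0>0$, depending only on these parameters, with the following property. For $0<t\le t_0$, every reader with at most $L$ words and scale at most $D$ has a measurable simplex-valued $f$ such that*

$$\|P_tf(h)-q(h)\|_1\le C_1e^{-2a^2/t}\qquad(|h|\le1).$$

*Proof.* Projecting onto a subspace that contains the weight differences reduces the claim to dimension $d\le L$. All implied constants below depend only on $L,D,a$.

Fix $a_1\in(a,\pi/D)$. For $|v|\le a_1$, the phases $b_y\cdot v$ lie in an interval of length at most $a_1D<\pi$. Hence

$$\Big|\sum_ye^{b_y\cdot(x+iv)}\Big|\ge\cos(a_1D/2)\sum_ye^{b_y\cdot x}.$$

Each $q_y$ is therefore holomorphic near the tube $\{x+iv:|v|\le a_1\}$, and is bounded on it by $1/\cos(a_1D/2)$.

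Choose a real, even $\chi\in C_c^\infty(\mathbb R^d)$ with $\sum_{n\in\mathbb Z^d}\chi(\xi-n)=1$. Let $q^{n,s}$ be the result of applying the Fourier multiplier $\chi(\xi-n)e^{s|\xi|^2/2}$ to $q$. We claim that

$$\|q^{n,s}\|_\infty=O\big(e^{s|n|^2/2-a_1|n|}\big)\qquad\text{whenever }0\le s\le1\text{ and }s|n|\le2a. \tag{7}$$

Put $v=-a_1n/|n|$, with $v=0$ if $n=0$. By a contour shift, $q^{n,s}$ is also obtained by applying the multiplier $\chi(\xi-n)e^{s|\xi|^2/2+\xi\cdot v}$ to the bounded function $q(\cdot+iv)$. With $\xi=n+u$, this multiplier equals

$$e^{s|n|^2/2-a_1|n|}\cdot\chi(u)\,e^{sn\cdot u+s|u|^2/2+u\cdot v}.$$

The second factor has fixed compact support and uniformly bounded derivatives of each order. Its convolution kernel thus has uniformly bounded $L^1$ norm, which proves Equation 7. In particular, $q=\sum_nq^{n,0}$ with uniform convergence.

Define the real-valued function $f^\circ=\sum_{|n|\le2a/t}q^{n,t}$. Then $P_tf^\circ=\sum_{|n|\le2a/t}q^{n,0}$, and Equation 7 with $s=0$ gives

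$$\|P_tf^\circ-q\|_\infty=O(e^{-2a^2/t}).$$

It remains to enforce the simplex constraint. Each term of $f^\circ$ is $O(e^{-(a_1-a)|n|})$, by Equation 7. For fixed $n$, we have $q^{n,t}\to q^{n,0}$ as $t\to0$, uniformly in the point and the reader. Dominated convergence gives $\|f^\circ-q\|_\infty\to0$, uniformly over readers.

For small $t$ the total multiplier equals one at the origin, so $\sum_yf_y^\circ=1$. On the ball $B$ of radius $1+4a$ we have $q_y\ge e^{-D(1+4a)}/L$. Thus $f^\circ$ is simplex-valued on $B$ for small $t$.

Set $f=f^\circ$ on $B$ and $f=q$ elsewhere. For $|h|\le1$, this changes $P_tf^\circ(h)$ by at most a constant times $\Pr(\sqrt t\,|G|>4a)\le2^{L/2}e^{-4a^2/t}$. □

*Proof of Theorem 2.* The middle inequality holds because softmax banks are entity models.

*Upper bound.* Fix $0<a<\pi/D$, and put $A=1/(2a)>1$ and $\lambda=\log(1/\varepsilon)$. Apply Lemma 6 to each client with $t=1/\kappa$, where $C_1e^{-2a^2\kappa}=\varepsilon$. Then $\kappa/2=A^2\lambda+O(1)$.

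Use the random bank of Appendix A.3 and take $r=1+1/A\in(1,2)$. We have $0\le X_{k,y}\le W_k$ and $\|W_k\|_r\le e^{(r-1)\kappa/2}$. By F2, the first two terms of Equation 4 have total expectation at most

$$4(L+1)\,K^{-(r-1)/r}e^{(r-1)\kappa/2}.$$

This is at most $\varepsilon$ for a choice of $K$ with

$$\log K=\frac{r\kappa}2+\frac{r\lambda}{r-1}+O(1)=(A+1)^2\lambda+O(1).$$

The expected $\ell_1$ error at every $(m,h)$ is then at most $2\varepsilon$, so some draw has $\mathrm{err}\le\varepsilon$. Let $\varepsilon\to0$ and then $a\uparrow\pi/D$.

*Lower bound.* Put $\eta=\arctan(\pi/D)$. Since $D\ge8$, we have $2\eta\le\pi/4$. The harmonic measure of the strip $0<\mathrm{Im}\,\zeta<2\eta$, seen from $i\eta$, gives mass $1/2$ to each boundary line. Normalize its restriction to the real line, and let $\nu$ be the image of that probability measure under $\tanh$.

Take $d\ge D^2/(16\varepsilon^2)$ and one equally weighted binary client for each $w\in\{\pm1\}^d$. Client $w$ generates a feature $h=x/\sqrt d$ by drawing $\rho\sim\nu$ and then independent signs $x_j$ with $\mathbb Ex_j=\rho w_j$. Its reader is $\sigma(D\,w\cdot x/d)$.

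Given a model with $\mathrm{err}\le\varepsilon$, write $p_k(x)=p(k\mid h)$ and define the polynomial

$$F(z)=\sum_k\mathbb E_w\big[S_w(1\mid k)\,T_zp_k(w)\big].$$

For $\rho\in(-1,1)$, $F(\rho)$ is the model's probability of word $1$ given $\rho$, averaged over clients. Given $\rho$, the variable $w\cdot x/d$ has mean $\rho$ and variance at most $1/d$. Since $\sigma$ is $\frac14$-Lipschitz,

$$\int|F(\rho)-\sigma(D\rho)|\,d\nu(\rho)\le\varepsilon+\frac{D}{4\sqrt d}\le2\varepsilon .$$

Let $Q(z)=(1+e^{-Dz})F(z)-1$ and $E=2+e^D$. The function $Q\circ\tanh$ is holomorphic and bounded on the closed strip, and it has three properties:

- At $\zeta=i\eta$ it equals $Q(i\pi/D)=-1$.
- On the lower boundary, $\int|Q|\,d\nu\le2E\varepsilon$.
- On the upper boundary, its modulus is at most $EK^{\sin^22\eta}$, by Lemma 3.

Subharmonicity of $\log|Q\circ\tanh|$ and Jensen's inequality now give

$$0\le\tfrac12\log(2E\varepsilon)+\tfrac12\log\big(EK^{\sin^22\eta}\big).$$

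Finally, $1/\sin2\eta=D/(2\pi)+\pi/(2D)$. Therefore, for every $\varepsilon>0$,

$$\log K_L(D,\varepsilon)\ge\Big(\frac D{2\pi}+\frac\pi{2D}\Big)^2\log\frac1{2(2+e^D)^2\,\varepsilon}.$$

Dividing by $\log(1/\varepsilon)$ and letting $\varepsilon\to0$ completes the proof. □
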